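# How Much Sparsity Does CLOT Control Lose on a Long Horizon?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the CLOT norm $\|u\|_1+\lambda\|u\|_2$, or the elastic net (EN) cost $\|u\|_1+\lambda\|u\|_2^2$, smooths the maximum hands-off control at the price of a longer support. In this paper, we ask how much longer the support can be, in the worst case over initial states, when the horizon $T$ is large. We consider controllable single-input linear plants with bounded control, a fixed weight $\lambda$, and no state constraints. The excess support is $o(T)$ for CLOT if and only if the plant has no pole at the origin, and for EN if and only if it has no pole on the imaginary axis. With $m$ distinct imaginary poles and none at the origin, the CLOT excess is $O(T^{2m/(2m+1)})$, and some plant attains this rate for each even $m\ge2$. When the poles on the imaginary axis are two simple conjugate pairs, we determine the exact upper growth exponent. It is $8/9$ if the frequency ratio is an odd integer, $7/8$ for any other rational ratio, and $\max\{4/5,\ 7/8-11/(8\mu)\}$ for an irrational ratio with irrationality exponent $\mu$.

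## 1 Introduction

Sparse solutions of underdetermined linear equations are commonly found by minimizing a convex penalty. LASSO [1] uses the $\ell^1$ norm, the elastic net [2] adds the squared $\ell^2$ norm, and CLOT (Combined $L$-One and Two) [3] adds the $\ell^2$ norm without the square. It is shown in [3] that CLOT achieves robust sparse recovery, a guarantee that is uniform over the unknown vector, whereas EN does not.

All three penalties have counterparts in control. The maximum hands-off control of Nagahara, Quevedo and Nešić [4] steers a plant to the origin with the shortest possible support; see [5] for a recent survey. It is generally discontinuous, and [4] proposes an EN cost to smooth it. Challapalli, Nagahara and Vidyasagar [6] propose the CLOT norm instead; see also the journal version [7]. Their simulations show the CLOT control to be sparser than the EN control, and often nearly as sparse as the maximum hands-off control. Their theoretical analysis concerns continuity.

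This raises the question of whether CLOT control, like CLOT recovery, has a uniform guarantee that EN lacks. We show that it does for plants with undamped oscillatory modes and no integrator. For these plants the fraction of the horizon lost by CLOT tends to zero uniformly over all initial states, while EN can lose a fixed fraction. We then determine the rate for a single undamped frequency, for any number of simple undamped modes with commensurate frequencies, and for any two simple undamped modes. The rate depends on the arithmetic of the frequencies, with a transition at irrationality exponent $55/3$ in the two-mode case. We also show that, for the harmonic oscillator with a *fixed* nonzero initial state, CLOT is less sparse than EN by a power of $T$.

The closest earlier technique comes from the regularization of $L^1$ control problems [8, 9]. There, errors are bounded through the measure of the set where the adjoint is near its switching threshold, for one fixed problem as the weight tends to zero. We use the same set, but must estimate it uniformly in the adjoint and in the horizon. Long horizons have been studied through the turnpike property of maximum hands-off control [10] and the switching density of time-optimal controls [11]. Rational relations between frequencies also enter the asymptotic time-optimal control of oscillators [12]. We know of no earlier long-horizon bound on the support of the CLOT control.

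Section 2 defines the excess support, and Section 3 relates it to the switching function. Section 4 states the main theorems. Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

### Notation

We write $|G|$ for the Lebesgue measure of a set $G\subset\mathbb R$. For a signal on $[0,T]$, $\|u\|_p$ is its $L^p$ norm and $\|u\|_0=|\{t:u(t)\ne0\}|$. We also write $\|f\|_{\mathbb R}=\sup_{t\in\mathbb R}|f(t)|$, $y_+=\max\{y,0\}$ and $D=d/dt$.

The distance from $y$ to the nearest integer is $\langle y\rangle$. The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational number $\alpha$ is the supremum of all $\nu$ such that $\langle q\alpha\rangle\le q^{1-\nu}$ for infinitely many integers $q\ge1$.

Positive constants $c,C$ may change from line to line. They depend on the plant, on $\lambda$, and on auxiliary parameters such as $\nu$, but not on $T$ or the initial state unless we say so. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $T$.

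## 2 Problem Formulation

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=\xi\in\mathbb R^n,$$
where $u$ is scalar and $(A,B)$ is controllable. Put $\Phi u=\int_0^Te^{-At}Bu(t)\,dt$. The feasible controls, which achieve $x(T)=0$, form the set
$$\mathcal U=\{u\in L^\infty[0,T]:\ \Phi u+\xi=0,\ \|u\|_\infty\le1\}.$$
Let $\mathcal R_T$ be the convex set of all $\xi$ for which $\mathcal U\neq\emptyset$. Since $\mathcal U$ is weakly compact in $L^2$, the convex problems below have solutions for $\xi\in\mathcal R_T$.

Let $V=\min_{\mathcal U}\|u\|_1$, and let $v$ be a minimizer. Apply Lyapunov's convexity theorem [13] to $g=(1,\operatorname{sign}(v)e^{-At}B)$. It gives a set $G\subset\{v\ne0\}$ with $\int_Gg=\int_0^T|v|g$. Hence $u^*=\mathbf 1_G\operatorname{sign}(v)$ is feasible, and
$$\|u^*\|_0=\|u^*\|_1=\|u^*\|_2^2=V.$$
As $\|u\|_0\ge\|u\|_1$ on $\mathcal U$, the control $u^*$ is a maximum hands-off control, and $V$ is the least possible support length.

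Fix $\lambda>0$. The CLOT and EN controls are
$$u_{\rm C}=\arg\min_{u\in\mathcal U}\big(\|u\|_1+\lambda\|u\|_2\big),\qquad u_{\rm E}=\arg\min_{u\in\mathcal U}\big(\|u\|_1+\lambda\|u\|_2^2\big).$$
Both vanish if $\xi=0$. The EN control is unique by strict convexity. For $\xi\ne0$, two CLOT minimizers give equality in the $L^2$ triangle inequality. They are therefore proportional, and $\Phi u=-\xi$ makes them equal.

We call $\|u\|_0-V$ the *excess support* of $u$, and study
$$\Delta_{\rm C}(T)=\sup_{\xi\in\mathcal R_T}\big(\|u_{\rm C}\|_0-V\big),\qquad \Delta_{\rm E}(T)=\sup_{\xi\in\mathcal R_T}\big(\|u_{\rm E}\|_0-V\big).$$
Divided by $T$, these are the worst-case losses in the sparsity density tabulated in [6].

## 3 Structure of the Optimal Controls

Let $\Sigma=\{t\mapsto p^\top e^{-At}B:\ p\in\mathbb R^n\}$ be the space of switching functions. By controllability, it is the full real solution space of $\chi(-D)\sigma=0$, where $\chi$ is the characteristic polynomial of $A$. For $\sigma\in\Sigma$ and $\rho,\varepsilon>0$, define
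$$u_{\sigma,\rho}=\operatorname{sign}(\sigma)\min\Big\{1,\frac{(|\sigma|-1)_+}{\rho}\Big\},\qquad N_\sigma(\varepsilon)=\big|\{t\in[0,T]:1<|\sigma(t)|\le1+\varepsilon\}\big|.$$
We call $(\sigma,\rho)$ an *EN pair* if $\rho=2\lambda$, and a *CLOT pair* if
$$\int_0^T\min\{(|\sigma(t)|-1)_+,\rho\}^2\,dt=\lambda^2.\tag{1}$$

**Lemma 3.1.** *Statements (a) and (b) hold for each of the two costs.*

*(a) For every pair $(\sigma,\rho)$, the control $u_{\sigma,\rho}$ is optimal for $\xi=-\Phi u_{\sigma,\rho}$. If $\xi\ne0$ is interior to $\mathcal R_T$, the optimal control comes from a pair. For all other $\xi\in\mathcal R_T$, the excess support is zero.*

*(b) For every pair,*
$$\tfrac12N_\sigma(\rho/2)\le\|u_{\sigma,\rho}\|_0-V\le N_\sigma(\rho).\tag{2}$$

*(c) For every CLOT pair, $\rho\ge\lambda T^{-1/2}$ and*
$$\|u_{\sigma,\rho}\|_0-V\le N_\sigma(\varepsilon)+\lambda^2\varepsilon^{-2}\qquad\text{for all }\varepsilon>0.\tag{3}$$

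The EN formula in (a) is that of [4]. The CLOT formula follows by the standard device of replacing a norm by its square with a solution-dependent weight.

*Proof.* (a) Let $F$ be the CLOT cost, let $u\ne0$ satisfy $\|u\|_\infty\le1$, and put $\rho=\lambda/\|u\|_2$. The convex functions $\lambda\|v\|_2$ and $\rho\|v\|_2^2/2$ have the same gradient at $u$. Hence $u$ minimizes $F(v)-\int\sigma v$ over $\|v\|_\infty\le1$ if and only if it minimizes $\int(|v|+\rho v^2/2-\sigma v)$ there. By pointwise minimization, this means $u=u_{\sigma,\rho}$. The relation $\rho\|u_{\sigma,\rho}\|_2=\lambda$ is (1). Since $\int\sigma v$ is constant on $\mathcal U$, every pair gives an optimal control.

Conversely, the optimal value is a convex function of $\xi$, so it has a subgradient $-p$ at any interior point of $\mathcal R_T$. The optimal $u$ then satisfies $F(v)\ge F(u)+p^\top\Phi(v-u)$ whenever $\|v\|_\infty\le1$. If $\xi\neq0$, it therefore comes from a pair. The same argument applies to EN with $\rho=2\lambda$.

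At a boundary point of $\mathcal R_T$, a supporting hyperplane gives a nonzero $\sigma\in\Sigma$ such that every feasible control maximizes $\int\sigma v$ over $\|v\|_\infty\le1$. As $\sigma$ is analytic, $\operatorname{sign}(\sigma)$ is the only feasible control, and the excess is zero. It is also zero for $\xi=0$.

(b) Write $u=u_{\sigma,\rho}$. Since $V\le\|u\|_1$, the excess is at least $\int_{\{u\ne0\}}(1-|u|)\ge\frac12N_\sigma(\rho/2)$. Comparing the costs of $u$ and $u^*$ gives $\|u\|_2^2\le\|u^*\|_2^2=V$, so $|\{|u|=1\}|\le V$. The rest of the support has measure at most $N_\sigma(\rho)$.

(c) The integrand in (1) is at most $\rho^2$, and it exceeds $\varepsilon^2$ wherever $1+\varepsilon<|\sigma|\le1+\rho$. Both claims follow, the second by (2). ∎

Thus a nonzero CLOT control is an EN control with weight $\lambda/(2\|u_{\rm C}\|_2)$. The two methods differ in how the effective weight responds to $\xi$ and $T$.

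## 4 Limiting Behavior of the Excess Support

Let $m$ be the number of *distinct* eigenvalues of $A$ on the imaginary axis. It is even when $A$ is nonsingular. The first theorem allows eigenvalues of any multiplicity.

**Theorem 4.1.**

1. *If $m=0$, then $\Delta_{\rm C}$ and $\Delta_{\rm E}$ are bounded.*
2. *If $A$ is nonsingular and $m\ge2$, then $\Delta_{\rm E}(T)\asymp T$, while for large $T$*
$$cT^{4/5}\le\Delta_{\rm C}(T)\le CT^{2m/(2m+1)}.$$
3. *If $A$ is singular, then $\Delta_{\rm C}(T)=\Delta_{\rm E}(T)=T$.*

For $m=2$ this gives $\Delta_{\rm C}(T)\asymp T^{4/5}$. To obtain exact rates for larger $m$, we use the following assumption, which places no restriction on the eigenvalues off the imaginary axis.

**Assumption (S).** The eigenvalues of $A$ on the imaginary axis are $\pm i\omega_1,\dots,\pm i\omega_{m/2}$, with $m\ge2$ and $0<\omega_1<\dots<\omega_{m/2}$, and all of them are simple.

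Under (S), let $\Sigma_0\subset\Sigma$ be the span of the functions $\cos\omega_jt$ and $\sin\omega_jt$. Define
$$\sigma_*(t)=\sum_{j=1}^{m/2}\Big(\prod_{k\ne j}\frac{\omega_k^2}{\omega_k^2-\omega_j^2}\Big)\cos\omega_jt.$$
Lagrange interpolation at the nodes $\omega_j^2$ shows that $\sigma_*(t)=1+O(t^m)$ near $t=0$. No other element of $\Sigma_0$ has this property, because $\Sigma_0$ is the solution space of an equation of order $m$.

**Theorem 4.2.** *Assume (S), and suppose that all ratios $\omega_j/\omega_1$ are rational. Then*
$$\Delta_{\rm C}(T)\asymp\begin{cases}T^{2m/(2m+1)},&\text{if }\|\sigma_*\|_{\mathbb R}=1,\\ T^{(2m-1)/(2m)},&\text{if }\|\sigma_*\|_{\mathbb R}>1.\end{cases}$$
*The first case occurs for $\omega_j=2j-1$.*

For two modes we can treat every frequency ratio.

**Theorem 4.3.** *Assume (S) with $m=4$, and let $\alpha=\omega_2/\omega_1$.*

1. *If $\alpha$ is an odd integer, then $\Delta_{\rm C}(T)\asymp T^{8/9}$.*
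2. *If $\alpha$ is any other rational number, then $\Delta_{\rm C}(T)\asymp T^{7/8}$.*
3. *If $\alpha$ is irrational with irrationality exponent $\mu\in[2,\infty]$, then*
$$\limsup_{T\to\infty}\frac{\log\Delta_{\rm C}(T)}{\log T}=\max\Big\{\frac45,\ \frac78-\frac{11}{8\mu}\Big\},\qquad \liminf_{T\to\infty}\frac{\log\Delta_{\rm C}(T)}{\log T}=\frac45.$$
*Moreover, $\Delta_{\rm C}(T)\asymp T^{4/5}$ if $\mu<55/3$.*

The three theorems are proved in Appendices B, C and D. Since $\mu=2$ for almost every real number and, by Roth's theorem, for every algebraic irrational [15], we obtain the following.

**Corollary 4.4.** *Under (S) with $m=4$, we have $\Delta_{\rm C}(T)\asymp T^{4/5}$ for almost every ratio $\alpha$ and for every irrational algebraic ratio.*

Two kinds of control produce the lower bounds. In the first, the switching function barely exceeds the threshold at its highest peaks, and the control never saturates. In the second, the control saturates during a positive fraction of the time, while a lower, flat peak of the switching function returns repeatedly to the threshold. For an irrational ratio, the number of such returns depends on rational approximation.

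## 5 Examples

### 5.1 Rates for Various Plants

The first five rows below are plants from Table 1 of [6]. The last three illustrate Theorem 4.3.

| Plant | Poles | $\Delta_{\rm E}(T)$ | $\Delta_{\rm C}(T)$ |
|---|---|---|---|
| $P_1$ | $0,0,0,0$ | $T$ | $T$ |
| $P_2$ | $-0.025\pm i$ | bounded | bounded |
| $P_3$ | $-1\pm0.2i,\ \pm i$ | $\asymp T$ | $\asymp T^{4/5}$ |
| $P_4$ | $-5\pm i,\ -0.3\pm2i,\ -1\pm2\sqrt2\,i$ | bounded | bounded |
| $P_5,P_6$ | $0,0,0,0,\ \pm i$ | $T$ | $T$ |
| | $\pm i,\ \pm\sqrt2\,i$ | $\asymp T$ | $\asymp T^{4/5}$ |
| | $\pm i,\ \pm2i$ | $\asymp T$ | $\asymp T^{7/8}$ |
| | $\pm i,\ \pm3i$ | $\asymp T$ | $\asymp T^{8/9}$ |

### 5.2 Comparison for a Fixed Initial State

In Section 4 the worst initial state may depend on $T$. If it is held fixed, the ordering observed in [6] can reverse.

**Proposition 5.1.** *Let $n=2$, let $A$ have eigenvalues $\pm i$, and fix $\xi\ne0$. Then $V$ is bounded as $T\to\infty$, and, with constants depending on $\xi$,*
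$$\|u_{\rm E}\|_0\asymp T^{2/3},\qquad\|u_{\rm C}\|_0\asymp T^{4/5}.$$

*Proof.* For large $T$, the support function of $\mathcal R_T$ satisfies $\int_0^T|p^\top e^{-At}B|\,dt\ge cT|p|$, so $\xi$ is an interior point. Extending controls by zero shows that $V$ is nonincreasing in $T$.

Each of the two controls has a switching function $\sigma=(1+\varepsilon)\cos(t-\phi)$ with $\varepsilon>0$. Its support length $S$ therefore satisfies $S\ge cT\min\{1,\varepsilon\}^{1/2}$.

For CLOT, (1) gives $\lambda^2\le S\varepsilon^2$, and so $S\ge cT^{4/5}$. Theorem 4.1 gives the matching upper bound.

For EN, $|\xi|\le C\|u_{\rm E}\|_1\le CS\varepsilon$, and so $S\ge cT^{2/3}$. Also $\|u_{\rm E}\|_1\le(1+\lambda)V\le C$. Take $\eta=T^{-2/3}$. For large $T$, we have $|u_{\rm E}|\ge\eta/(2\lambda)$ wherever $|\sigma|>1+\eta$. Estimate (8) of Appendix B now gives $S\le N_\sigma(\eta)+C/\eta\le CT^{2/3}$. ∎

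## 6 Conclusions

For controllable single-input plants without an integrator, the sparsity density of the CLOT control approaches the optimal density uniformly over initial states, with no tuning of $\lambda$. The EN control with a fixed weight loses this property as soon as one undamped mode is present. We have found the exact CLOT exponent for one undamped frequency, for commensurate simple modes, and for any two simple modes. The exact exponent remains open for three or more incommensurate frequencies, and for repeated imaginary poles when $m\ge4$. We have not treated state constraints.

## Appendix A. Preliminaries

### A.1 Exponential polynomials

We use the Turán–Nazarov inequality [14]. Let $f$ be a linear combination of $e^{\zeta_0t},\dots,e^{\zeta_dt}$, and let $G$ be a subset of positive measure of an interval $I$. Then, with an absolute constant $C_0$,
$$\sup_I|f|\le e^{|I|\max_j|\operatorname{Re}\zeta_j|}\big(C_0|I|/|G|\big)^d\sup_G|f|.$$
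By continuous dependence on the coefficients, it holds for all solutions of $\prod_{j=0}^d(D-\zeta_j)f=0$, with repeated exponents allowed. For fixed exponents, $d\geq1$, $|I|=1$ and $f\not\equiv0$, it gives
$$|\{t\in I:|f(t)|\le\varepsilon\}|\le C\big(\varepsilon/\sup\nolimits_I|f|\big)^{1/d}.\tag{4}$$

The next two lemmas assume (S).

**Lemma A.1.** *Let $\tau\in\Sigma_0$, $0<\varepsilon\le1/2$, and let $I$ be a closed interval with $|I|\le2\pi$. If $|\{t\in I:|\tau(t)-1|\le\varepsilon\}|\ge s>0$, then some $t_0\in I$ satisfies*
$$|\tau(t_0)-1|\le\varepsilon,\qquad|\tau^{(j)}(t_0)|\le C\varepsilon s^{-j}\quad(1\le j\le m).$$

*Proof.* The functions $\tau-1\pm\varepsilon$ are nonzero solutions of $D\prod_j(D^2+\omega_j^2)f=0$. Such a solution has at most $m$ zeros in any sufficiently short interval, and hence boundedly many in $I$. The set in the lemma therefore contains an interval $[t_0,t_0+h]$ with $h\ge cs$.

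The function $g(r)=\tau(t_0+hr)-1$ solves $D\prod_j(D^2+h^2\omega_j^2)g=0$. By compactness of the unit sphere of initial data and of the range $h\in[0,2\pi]$, we have $\max_{j\le m}|g^{(j)}(0)|\le C\sup_{[0,1]}|g|\le C\varepsilon$. ∎

**Lemma A.2.** *For each $\delta>0$ there are $c,L_0>0$ with the following property. If $\tau\in\Sigma_0$ and $\|\tau\|_{\mathbb R}\ge1+\delta$, then every interval $J$ with $|J|\ge L_0$ satisfies*
$$|\{t\in J:|\tau(t)|\ge1+\delta/2\}|\ge c|J|.$$

*Proof.* Fix $\kappa>0$. By almost periodicity, the numbers $h$ with $\max_j|e^{i\omega_jh}-1|\le\kappa$ meet every interval of some fixed length. Since $\Sigma_0$ is finite dimensional, for such $h$ we have
$$\|\tau(\cdot+h)-\tau\|_{\mathbb R}\le C\kappa\|\tau\|_{\mathbb R},\qquad\|\tau'\|_{\mathbb R}\le C\|\tau\|_{\mathbb R}.$$
Choose $t_1$ with $|\tau(t_1)|\ge(1-\kappa)\|\tau\|_{\mathbb R}$. Then $|\tau|\ge(1-C\kappa)\|\tau\|_{\mathbb R}$ on each interval $[t_1+h,t_1+h+\kappa]$. It remains to choose $\kappa$ small in terms of $\delta$. ∎

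### A.2 Rotations of the circle

Let $\alpha$ be irrational. Put $q_1=1$, and let $q_{j+1}$ be the least positive integer with $\langle q_{j+1}\alpha\rangle<\langle q_j\alpha\rangle$. These best approximations satisfy $\frac12<q_{j+1}\langle q_j\alpha\rangle<1$ [15, Chapter I].

**Lemma A.3.** *Among $K$ consecutive integers $k$, let $Z$ be the number for which $k\alpha$ lies in a given arc of $\mathbb R/\mathbb Z$ of length at most $w$, where $w>0$.*

*(a) If $K\le q_{j+1}$, then $Z\le1+2q_{j+1}w$.*

*(b) If $\mu<\nu<\infty$, then $Z\le C\big(1+Kw+K^{1-1/\nu}w^{1/\nu}\big)$.*

*Proof.* (a) The points $k\alpha$ are separated by at least $\langle q_j\alpha\rangle>1/(2q_{j+1})$.

(b) Choose the least $j$ with $\langle q_j\alpha\rangle\le w$. Any two of the counted integers differ by at least $q_j$, so $Z\le1+K/q_j$.

Next, $2q_{j+1}w\ge1$, and $\nu>\mu$ gives $q_{j+1}<1/\langle q_j\alpha\rangle\le Cq_j^{\nu-1}$. Applying (a) to blocks of length $q_{j+1}$, we get
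$$Z\le(1+K/q_{j+1})\,4q_{j+1}w\le4Kw+Cwq_j^{\nu-1}.$$
Finally, $\min\{K/q_j,\ wq_j^{\nu-1}\}\le K^{1-1/\nu}w^{1/\nu}$. ∎

## Appendix B. Proof of Theorem 4.1

Suppose first that $A$ is singular, so that $\Sigma$ contains the constants. Given $0<\beta<1$, put $\sigma=1+\beta\rho$, with $\rho=\lambda/(\beta\sqrt T)$ for CLOT and $\rho=2\lambda$ for EN. This is a pair with control $u\equiv\beta$, whose excess is at least $(1-\beta)T$. Letting $\beta\to0$ proves part 3.

From now on $A$ is nonsingular. For $\sigma\in\Sigma$, its *undamped part* $\tau$ is the sum of its terms with purely imaginary exponents. For an interval $J$, put
$$M_\tau(J,\varepsilon)=\big|\{t\in J:\ \big||\tau(t)|-1\big|\le\varepsilon\}\big|.$$
If $B^\top e^{-A^\top t}z$ is constant, then differentiation and controllability give $A^\top z=0$, so $z=0$. Equivalence of norms on $\mathbb R^{n+1}$ therefore gives
$$\sup_{0\le t\le1}|B^\top e^{-A^\top t}z\mp1|\ge c(1+|z|)\qquad(z\in\mathbb R^n).\tag{5}$$

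**Lemma B.1.** *Let $\sigma\in\Sigma$ and $0<\eta\le1$. There is an interval $J\subset[0,T]$, possibly empty, on which $|\sigma-\tau|\le\eta$, and such that for all $\varepsilon>0$*
$$|\{t\in[0,T]\setminus J:1<|\sigma(t)|\le1+\varepsilon\}|\le C\big(\varepsilon^{1/n}+\log(1/\eta)\big).$$

*Proof.* Write $\sigma=B^\top z$ with $z(t)=e^{-A^\top t}p$. Split $z=z_0+z_++z_-$ into its undamped, growing and decaying spectral components. Choose Lyapunov norms on the last two subspaces such that, for some $\gamma>0$,
$$|z_\pm(t\pm h)|\ge e^{\gamma h}|z_\pm(t)|\quad(h\ge0),\qquad|B^\top z_\pm|\le\tfrac12|z_\pm|.$$
Let $J$ be the set of $t\in[0,T]$ where both $|z_+|\le\eta$ and $|z_-|\le\eta$. It is an interval by monotonicity, and $|\sigma-\tau|\le\eta$ on it.

The set $\{\eta<|z_+|\le1\}$ has measure at most $\gamma^{-1}\log(1/\eta)$. The set $\{t\in\mathbb R:|z_+|>1\}$ is empty or a half-line $(t_1,\infty)$. On $[t_1+k,t_1+k+1]$, where $k\ge0$, (5) gives $\sup|\sigma\mp1|\ge ce^{\gamma k}$. By (4) with $d=n$, this interval contributes at most $C(\varepsilon e^{-\gamma k})^{1/n}$. We sum over $k$, and treat $z_-$ in the same way with time reversed. ∎

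With $\eta=1/T$ and $T\ge2$, the lemma gives
$$N_\sigma(\varepsilon)\le M_\tau(J,2\varepsilon)+C\log T\qquad(1/T\le\varepsilon\le1).\tag{6}$$

**Lemma B.2.** *Let $m\ge2$, $L\ge1$ and $\varepsilon\ge1/L$. Every undamped part $\tau$ and every interval $J$ with $|J|\le L$ satisfy*
$$M_\tau(J,\varepsilon)\le CL\varepsilon^{1/m}.\tag{7}$$

*Proof.* Write $\tau(t)=\sum_{j=1}^mQ_j(t)e^{\zeta_jt}$, where the $\zeta_j$ are distinct, nonzero and imaginary, and the $Q_j$ are polynomials. The nonzero $Q_j$ have at most $n$ complex roots in total. For an integer $k$, let $d_k$ be its distance to these roots, with $d_k=\infty$ if there are none. Put
$$\tau_k(t)=\sum_jQ_j(k)e^{\zeta_jt},\qquad R_k=\sum_j|Q_j(k)|.$$

Suppose $d_k\ge1$ and $t\in[k,k+1]$. Factoring a nonzero $Q_j$ gives
$$|Q_j(t)/Q_j(k)-1|\le(1+1/d_k)^n-1\le C/d_k,$$
so $|\tau-\tau_k|\le CR_k/d_k$. Linear independence of $1,e^{\zeta_1t},\dots,e^{\zeta_mt}$ gives $\sup_{[k,k+1]}|\tau_k\mp1|\ge c(1+R_k)$. Applying (4) to $\tau_k\mp1$ with $d=m$, we obtain
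$$M_\tau([k,k+1],\varepsilon)\le C\big(\varepsilon+\min\{1,1/d_k\}\big)^{1/m}.$$
This bound is trivially true when $d_k<1$ as well.

At most $L+2$ such intervals cover $J$. Since $m\ge2$, over these intervals we have $\sum_k\min\{1,1/d_k\}^{1/m}\le CL^{1-1/m}\le CL\varepsilon^{1/m}$. ∎

For $m\ge2$, (6) and (7) combine to give
$$N_\sigma(\varepsilon)\le CT\varepsilon^{1/m}\qquad(\sigma\in\Sigma,\ T\ge2,\ 1/T\le\varepsilon\le1).\tag{8}$$

**Lemma B.3.** *Suppose that $\tau\in\Sigma$ is periodic, $\|\tau\|_{\mathbb R}=1$, and $\tau(t)=1+O(|t|^d)$ near $0$, where $d\geq1$. Then $\Delta_{\rm C}(T)\ge cT^{2d/(2d+1)}$ for large $T$.*

*Proof.* By continuity there is $\varepsilon>0$ such that $\sigma=(1+\varepsilon)\tau$ satisfies $\int_0^T(|\sigma|-1)_+^2=\lambda^2$. Then $(\sigma,2\varepsilon)$ is a CLOT pair. By (2), its excess is at least $S/2$, where $S=N_\sigma(\varepsilon)$. We have $\lambda^2\le S\varepsilon^2$, and periodicity gives $S\ge cT\min\{1,\varepsilon\}^{1/d}$. Eliminating $\varepsilon$ proves the claim. ∎

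*Proof of part 1.* If $m=0$, then $\tau=0$. Lemma B.1 with $\eta=1$ gives $N_\sigma(\varepsilon)\le C\varepsilon^{1/n}$, because $|\sigma|\le1$ on $J$. Now use (2) for EN, and (3) with $\varepsilon=1$ for CLOT.

*Proof of part 2.* The upper bound on $\Delta_{\rm C}$ follows from (3) and (8) with $\varepsilon=T^{-m/(2m+1)}$. Let $i\omega$ be an imaginary eigenvalue. Lemma B.3 with $\tau=\cos\omega t$ and $d=2$ gives the lower bound. For EN, the function $\sigma=(1+\lambda)\cos\omega t$ has $N_\sigma(\lambda)\ge cT$, so (2) gives $\Delta_{\rm E}(T)\ge cT$. The bound $\Delta_{\rm E}(T)\le T$ is trivial. ∎

## Appendix C. Proof of Theorem 4.2

Suppose that the frequencies are commensurate and $\|\sigma_*\|_{\mathbb R}=1$. The result then follows from Theorem 4.1 and from Lemma B.3 with $\tau=\sigma_*$ and $d=m$. For $\omega_j=2j-1$ we have
$$\sigma_*(t)=\int_t^{\pi/2}\sin^{m-1}r\,dr\Big/\int_0^{\pi/2}\sin^{m-1}r\,dr,$$
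since the right side belongs to $\Sigma_0$ and equals $1+O(t^m)$. This function is even, has period $2\pi$, and decreases from $1$ to $-1$ on $[0,\pi]$. Hence $\|\sigma_*\|_{\mathbb R}=1$.

The other case rests on the following lemma, which does not require commensurability.

**Lemma C.1.** *Assume (S) and $\|\sigma_*\|_{\mathbb R}>1$, so that $m\ge4$. There is a constant $b\ge1$ such that, with*
$$H(L)=\sup_{\tau\in\Sigma_0}M_\tau\big([0,L],\,bL^{-1/2}\big),$$
*the following bounds hold for large $T$:*
$$\Delta_{\rm C}(T)\le CT^{(2m-4)/(2m-3)}+\sup_{T^{4/5}\le L\le T}H(L),\tag{9}$$
$$\Delta_{\rm C}(T)\ge\tfrac12\big|\{t\in[0,T]:|\sigma_*(t)-1|\le\lambda T^{-1/2}/16\}\big|.\tag{10}$$

*Proof.* We first claim that there is $\delta\in(0,1/2)$ such that, for all $\tau\in\Sigma_0$ and $t_0\in\mathbb R$,
$$\|\tau\|_{\mathbb R}\le1+\delta,\quad\tau(t_0)\ge1-\delta\quad\Longrightarrow\quad\max_{1\le j\le m-2}|\tau^{(j)}(t_0)|\ge\delta.\tag{11}$$
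Otherwise, translation and compactness give $\tau\in\Sigma_0$ with $\|\tau\|_{\mathbb R}=\tau(0)=1$ whose derivatives of orders $1,\dots,m-2$ vanish at $0$. The derivative of odd order $m-1$ also vanishes, because $0$ is a maximum. Thus $\tau=\sigma_*$, a contradiction.

Let $(\sigma,\rho)$ be a CLOT pair, and take $\tau$ and $J$ as in (6). Under (S), $\tau\in\Sigma_0$. Put $L=|J|$. There are three cases.

*Case 1: $\|\tau\|_{\mathbb R}\le1+\delta$.* Take $\varepsilon=T^{-(m-2)/(2m-3)}$, so that $2\varepsilon\le\delta$ for large $T$. Apply Lemma A.1 and (11) to $\pm\tau$ on unit intervals. Each interval contributes at most $C\varepsilon^{1/(m-2)}$ to $M_\tau(J,2\varepsilon)$. By (3) and (6), the excess is at most $CT^{(2m-4)/(2m-3)}$.

*Case 2: $L<T^{4/5}$.* By (3) and (6) with $\varepsilon=1$, the excess is at most $CT^{4/5}$. This is covered by the first term of (9).

*Case 3: $\|\tau\|_{\mathbb R}>1+\delta$ and $L\ge T^{4/5}$.* By Lemma A.2, for large $T$ we have $|\sigma|\ge1+\delta/4$ on a subset of $J$ of measure at least $cL$. Then (1) gives $cL\min\{\delta/4,\rho\}^2\le\lambda^2$. Hence, for large $T$, we have $\rho\le\frac b2L^{-1/2}$ with a constant $b\ge2$. By (2), (6) and the translation invariance of $\Sigma_0$, the excess is at most $H(L)+C\log T$. This proves (9).

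For (10), put $\varepsilon=\lambda T^{-1/2}/4$ and $\sigma=(1+\varepsilon)\sigma_*$. Lemma A.2 gives $\int_0^T(|\sigma|-1)_+^2\ge cT>\lambda^2$ for large $T$. By continuity, some $\rho$ satisfies (1), and Lemma 3.1(c) gives $\rho\ge4\varepsilon$. If $\varepsilon\le1$ and $|\sigma_*(t)-1|\le\varepsilon/4$, then
$$1<\sigma(t)\le1+2\varepsilon\le1+\rho/2.$$
The lower bound in (2) now gives (10). ∎

By (7), $H(L)\le CL^{1-1/(2m)}$. Thus, whenever (S) holds and $\|\sigma_*\|_{\mathbb R}>1$,
$$\Delta_{\rm C}(T)\le CT^{1-1/(2m)}.\tag{12}$$
If the frequencies are commensurate, then $\sigma_*$ is periodic and equals $1+O(t^m)$ near $0$. The set in (10) therefore has measure at least $cT\cdot T^{-1/(2m)}$. This completes the proof of Theorem 4.2. ∎

## Appendix D. Proof of Theorem 4.3

Changing the time unit multiplies $T$, $\lambda$ and $\Delta_{\rm C}$ by constants, so we may take $\omega_1=1$ and $\omega_2=\alpha$. With $a=1/(\alpha^2-1)$,
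$$\sigma_*(t)=a(\alpha^2\cos t-\cos\alpha t).$$
If $\alpha$ is an odd integer, the inequality $1-\cos\alpha t\le\alpha^2(1-\cos t)$ gives $\sigma_*\le1$. Since also $\sigma_*(t+\pi)=-\sigma_*(t)$, we get $\|\sigma_*\|_{\mathbb R}=1$. For every other $\alpha>1$,
$$\sigma_*(\pi)=-a(\alpha^2+\cos\alpha\pi)<-1.$$
Parts 1 and 2 now follow from Theorem 4.2. In the rest of the proof $\alpha$ is irrational, and Lemma C.1 applies with $m=4$.

### D.1 Location of the flat crossings

Write $\tau\in\Sigma_0$ as $\tau(t)=r_1\cos(t+\phi_1)+r_2\cos(\alpha t+\phi_2)$, with $r_1,r_2\ge0$. For $k\in\mathbb Z$, define
$$I_k=\{t:|t+\phi_1-2\pi k|\le\pi\},\qquad s_k=|\{t\in I_k:|\tau(t)-1|\le\varepsilon\}|.$$
By (5), and (4) with $d=4$,
$$s_k\le C\varepsilon^{1/4}.\tag{13}$$

**Lemma D.1.** *Let $\varepsilon$ be sufficiently small, independently of $\tau$, and let $\varepsilon^{2/5}\le s\le1$. The points $k\alpha\in\mathbb R/\mathbb Z$ with $s_k\ge s$ lie in at most four arcs, each of length at most*
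$$w(s)=C\min\{\varepsilon^{1/2}s^{-1},\ \varepsilon^3s^{-9}\}.$$

*Proof.* Suppose $s_k\ge s$, and take $t_0\in I_k$ from Lemma A.1. Put $\theta_1=t_0+\phi_1-2\pi k\in[-\pi,\pi]$ and $\theta_2=\alpha t_0+\phi_2$. Then
$$\theta_2-\alpha\theta_1=2\pi k\alpha+\phi_2-\alpha\phi_1,\tag{14}$$
so it suffices to locate $\theta_2-\alpha\theta_1$ modulo $2\pi$.

Let $X_j=r_j\cos\theta_j$ and $Y_j=r_j\sin\theta_j$. The bounds on $\tau$ and its first three derivatives at $t_0$ read
$$\begin{aligned}X_1+X_2&=1+O(\varepsilon),&Y_1+\alpha Y_2&=O(\varepsilon/s),\\X_1+\alpha^2X_2&=O(\varepsilon/s^2),&Y_1+\alpha^3Y_2&=O(\varepsilon/s^3).\end{aligned}$$
Solving these relations gives
$$X_1=\alpha^2a+O(\varepsilon/s^2),\qquad X_2=-a+O(\varepsilon/s^2),\qquad Y_1,Y_2=O(\varepsilon/s^3).$$
Since $\varepsilon/s^2\le\varepsilon^{1/5}$ is small, we have $X_1\ge a/2$ and $X_2\le-a/2$. In particular, $r_1,r_2\ge a/2$.

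It follows that each $\cos\theta_j$ lies in an interval of length $O(\varepsilon/s^2)$ that does not depend on $k$. The function $\arccos$ is Hölder continuous with exponent $1/2$. Hence $\theta_1$ lies in two intervals, and $\theta_2$ modulo $2\pi$ lies in two arcs, all of length $O(\varepsilon^{1/2}/s)$. By (14), four arcs of length $C\varepsilon^{1/2}/s$ contain all the points $k\alpha$ in question.

For the second bound, the signs of $X_1$ and $X_2$ give $\theta_1=\arctan(Y_1/X_1)$ and $\theta_2\equiv\pi+\arctan(Y_2/X_2)$ modulo $2\pi$. Since $|\arctan y-y|\le|y|^3$ for all real $y$,
$$\theta_2-\alpha\theta_1\equiv\pi-\frac{Y_1+\alpha Y_2}{\alpha a}+O\Big(\frac{\varepsilon^2}{s^5}+\frac{\varepsilon^3}{s^9}\Big)=\pi+O\Big(\frac{\varepsilon}{s}+\frac{\varepsilon^2}{s^5}+\frac{\varepsilon^3}{s^9}\Big).$$
By (13), $\varepsilon/s^4\ge c$, so the last term dominates. Thus a single arc of length $C\varepsilon^3/s^9$ also contains all the points. ∎

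### D.2 Upper bounds

Let $L$ be large and $\varepsilon=bL^{-1/2}$. At most $L$ consecutive intervals $I_k$ cover $[0,L]$. Those with $s_k<\varepsilon^{2/5}$ contribute at most $CL^{4/5}$ to $\sum_ks_k$. Group the others into $O(\log L)$ dyadic classes $s\le s_k<2s$, where $\varepsilon^{2/5}\le s\le C\varepsilon^{1/4}$.

Suppose $\mu<\infty$, and fix $\nu>\max\{\mu,9\}$. By Lemmas D.1 and A.3(b), one class contributes at most
$$Cs\big(1+Lw(s)+L^{1-1/\nu}w(s)^{1/\nu}\big)\le C\big(s+L\varepsilon^{1/2}+L^{1-1/\nu}\varepsilon^{3/\nu}s^{1-9/\nu}\big).$$
Here we used the first bound on $w(s)$ in the middle term and the second bound in the last term. As $\nu>9$, the last terms form a geometric series whose sum is at most
$$CL^{1-1/\nu}\varepsilon^{1/4+3/(4\nu)}\le CL^{7/8-11/(8\nu)}.$$
The other terms sum to $O(L^{3/4}\log L)$. The same estimates hold for $-\tau$, and therefore
$$H(L)\le C\big(L^{4/5}+L^{7/8-11/(8\nu)}\big).$$
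By (9),
$$\Delta_{\rm C}(T)\le C\big(T^{4/5}+T^{7/8-11/(8\nu)}\big).$$
If $\mu<55/3$, choose $\nu=55/3$. Together with Theorem 4.1, this gives $\Delta_{\rm C}(T)\asymp T^{4/5}$. If $55/3\le\mu<\infty$, letting $\nu\downarrow\mu$ gives the required upper bound on the upper limit. If $\mu=\infty$, that bound follows from (12).

For the lower limit, let $\alpha$ be any irrational number and take $T=q_{j+1}$. For $L\le T$, Lemma A.3(a) bounds the contribution of one class by $Cs(1+Tw(s))\le C(s+T\varepsilon^{1/2})$. Hence, for $T^{4/5}\le L\le T$,
$$H(L)\le C\big(L^{4/5}+TL^{-1/4}\log L\big)\le CT^{4/5}\log T.$$
By (9) and Theorem 4.1, the lower limit equals $4/5$.

### D.3 Lower bound near a resonance

By Theorem 4.1, it remains to bound the upper limit from below when $\mu>55/3$. Fix $\nu\in(55/3,\mu)$. Take arbitrarily large $q$ with $\langle q\alpha\rangle\le q^{1-\nu}$, and put $T=q^{8\nu/11}$. For a small constant $\kappa>0$, consider the times
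$$t=2\pi qk+\vartheta,\qquad k\in\mathbb Z,\quad0\le k\le\kappa T/q,\quad0\le\vartheta\le\kappa T^{-1/8}.$$
They form a subset of $[0,T]$ of measure at least $\kappa^2T^{7/8}/q$. At each of them,
$$\sigma_*(t)=a\big(\alpha^2\cos\vartheta-\cos(\alpha\vartheta+y)\big),\qquad|y|\le2\pi kq^{1-\nu}\le2\pi\kappa T^{-3/8}.$$
Since $\sigma_*(\vartheta)=1+O(\vartheta^4)$, we obtain
$$|\sigma_*(t)-1|\le C\big(\vartheta^4+|y|\vartheta+y^2\big)\le C\kappa^2T^{-1/2},$$
with $C$ independent of $\kappa\le1$. For small $\kappa$, all these times belong to the set in (10). Along this sequence of horizons,
$$\Delta_{\rm C}(T)\ge cT^{7/8}/q=cT^{7/8-11/(8\nu)}.$$
Letting $\nu\uparrow\mu$ completes the proof. ∎
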